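# Audited Gossip for Byzantine-Robust Federated Learning: Nearly Matching Round Bounds on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Local gossip lets a server that samples few clients benefit from the data of the others, but it also lets malicious clients alter whatever they relay. We study how much of the benefit survives. There are $N$ clients on a known graph, and up to $\delta N$ of them are Byzantine and arbitrarily placed. The server can broadcast to everyone but hears from only $M$ uniformly sampled clients per round. The number of gossip steps per round is unrestricted. Sample losses are non-convex and $L$-smooth, stochastic gradients lie within $G$ of the global gradient, and the initial gap is at most $\Delta$.

We propose a polynomial-time method that aggregates along random forests and spot-checks the results. For $300\delta G\le\varepsilon\le G$ it finds an $\varepsilon$-stationary point on every graph, which matches the known $\Omega(\delta G)$ error floor. If $L\Delta\gtrsim\varepsilon G$ and the degree is bounded, it needs $\widetilde O\big(\frac{L\Delta}{\varepsilon^2}(1+\frac bM)\big)$ rounds. The *fragility* $b$ is, roughly, the largest number such that $\delta N$ clients can cut off $b^2$ groups of $\varepsilon N/(bG)$ clients each. Conversely, if $b$ exceeds an absolute constant and $M\le b$, every algorithm needs $\Omega\big(\frac{bL\Delta}{M\varepsilon^2}\big)$ rounds in high dimension, even when the Byzantine clients merely stay silent.

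## 1 Introduction

When client data are heterogeneous, a server that samples $M$ clients per round sees a noisy picture of the global objective. Wang & Chen (2024) proposed AFGA to reduce this noise without extra server traffic. Clients are re-sampled at every local step and gossip with their neighbors, so a sampled client reports on data other than its own. With $R$ rounds of $\mathcal I$ local steps, their heterogeneity term decays as $1/\sqrt{R\mathcal IM}$, provided that the mixing parameter satisfies $\rho\le M/(M+N)$.

This gain depends on trusting the relays. One malicious client can add an arbitrary vector to a gossip average, and the honest clients that the server samples will pass it on. Wang & Chen (2024) leave malicious clients as an open problem. Existing robust gossip rules need every honest client to have few malicious neighbors, which fails as soon as an adversary surrounds one client. The server could ignore the network, but then it pays the full price of heterogeneity again.

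We ask how many rounds are needed on a given network when a $\delta$ fraction of the clients is malicious. The answer separates accuracy from speed. The attainable accuracy does not depend on the network. The speed depends on one combinatorial parameter. In the model of Section 3.1, with smooth sample losses and heterogeneity bounded by $G$, our contributions are as follows.

- We propose Audited Gossip Averaging (AuGA). The server treats sums computed by the network as predictions and corrects them with a few hidden checks. Tampering by relays then affects only the variance. AuGA reaches the optimal error $O(\delta G)$ on every graph, including graphs that the adversary disconnects.

- For $300\delta G\le\varepsilon\le G$, $L\Delta\ge\varepsilon G$ and maximum degree $D$, AuGA needs $\widetilde O\big(\frac{L\Delta}{\varepsilon^2}(1+\frac{Db}{M})\big)$ rounds. For any degree, $Db$ can be replaced by $1/(1-\rho)$, with no condition relating $\rho$ to $M/N$.

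- For $M\le b$, with $b$ and $L\Delta/(\varepsilon G)$ above an absolute constant, we prove a lower bound of $\Omega\big(\frac{bL\Delta}{M\varepsilon^2}\big)$ rounds in high dimension. It covers all randomized algorithms, with arbitrary message sizes and any finite number of local steps. In this regime the round complexity of every bounded-degree network is therefore determined up to logarithmic factors.

- We compute $b$ for standard topologies. On a bounded-degree expander, one sampled client per round gives the rate of gradient descent up to logarithms. On a ring with $\delta N\ge(G/\varepsilon)^2$, the fragility has the same order as with no gossip at all.

## 2 Related Work

**Semi-decentralized and robust learning.** Gossip and server aggregation are combined without adversaries by Chen et al. (2021), Guo et al. (2022) and Wang & Chen (2024). Shrestha & Joshi (2026) study update screening against label flipping in a semi-decentralized system. Without gossip, Karimireddy et al. (2022) show that heterogeneity forces an error floor. Allouah et al. (2024) and Malinovsky et al. (2024) treat client sampling, the latter by clipping gradient differences, which we also do.

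Without a server, He et al. (2022) and Gaucher et al. (2025) analyze robust gossip. They bound the Byzantine weight around *each* honest client in terms of the spectrum of the honest subgraph, and their error grows as that subgraph becomes less connected. Almost-everywhere protocols (Dwork et al., 1988; Upfal, 1994; Bafna & Minzer, 2025) allow arbitrary placement on suitably expanding networks, but give up on the clients that are cut off. We know of no earlier matching bounds for a sampled server on a given network with Byzantine clients.

**Techniques.** Spot-checking an untrusted aggregator appears in sensor networks (Przydatek et al., 2003), with cryptographic commitments. It also appears in interactive proofs of proximity (Rothblum et al., 2013). Correcting predictions with a sample is the difference estimator of survey sampling (Cassel et al., 1976). Our forests use the duality between congestion and distance from oblivious routing (Räcke, 2008). The outer loop combines normalized steps (Fang et al., 2018) with nested variance reduction (Zhou et al., 2018).

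The lower bound builds on zero-chains (Carmon et al., 2020) and on the smoothed progress indicator of Arjevani et al. (2023). Spreading a weak signal over all components, so that each remains smooth, is the idea behind the finite-sum lower bound of Peng et al. (2026).

## 3 Proposed Method

### 3.1 Preliminaries

The clients $[N]$ are the vertices of a known undirected graph $\mathcal G$ whose degrees are at most $D$, where $D\ge1$. The graph need not be connected. An unknown set $\mathcal B$ with $|\mathcal B|\le\delta N$ is Byzantine, where $\delta N$ is a positive integer. We minimize

$$f(\boldsymbol x)=\frac1{N-|\mathcal B|}\sum_{i\notin\mathcal B}f_i(\boldsymbol x),\qquad f_i(\boldsymbol x)=\mathbb E_\xi[f_i(\boldsymbol x;\xi)],\qquad \boldsymbol x\in\mathbb R^d,$$

and assume $f(\boldsymbol x_0)-\inf f\le\Delta$.

**Communication.** The server holds a private sequence of independent uniform client indices, which it may read ahead. The next $M$ entries form the cohort of each round. During a round, the server can broadcast to all clients and exchange messages with the cohort. Clients can evaluate stochastic gradients and exchange messages with their neighbors. These synchronous steps continue until the server ends the round. No client outside the cohort can send to the server. A *contact* is one use of a cohort entry.

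**Adversary.** The set $\mathcal B$ is fixed before training. Byzantine clients collude, have unlimited computing power, and see all data and all past messages. They do not see future samples or random choices that the server has not yet disclosed. We use no cryptography.

### 3.2 AuGA: Audited Gossip Averaging

AuGA takes a target $\varepsilon\le G$ and a parameter $\bar b\ge1$. Let $J=\lfloor\log_2(G/\varepsilon)\rfloor$. For $0\le j\le J$ and a large absolute constant $C_1$, set

$$H_j=4\cdot2^j\varepsilon,\qquad q_j=\lceil4\bar b\,2^j\ln N\rceil,\qquad m_j=C_1(J+1)^2\,\bar b\,2^j\ln^2N,$$

$$n_j=\big\lceil\max\{m_j,\;C_1(J+1)^24^j\}\big\rceil .$$

These are the clipping radius, the number of roots, the expected number of audits and the number of gradient samples at level $j$.

---

**Algorithm 1** AuGA

1. Set $\lambda=\varepsilon/(4L)$ and $T=\lceil32L\Delta/\varepsilon^2\rceil$.
2. **For** $t=0,\dots,T-1$:
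   - If $2^J$ divides $t$, contact one client and obtain a stochastic gradient $\boldsymbol c$ at $\boldsymbol x_t$. Set $\boldsymbol g_t=\boldsymbol c+\mathrm{Audit}_J\big(\nabla f_i(\boldsymbol x_t;\xi)-\boldsymbol c\big)$.
   - Otherwise let $2^j$ be the largest power of two dividing $t$. Set $\boldsymbol g_t=\boldsymbol g_{t-2^j}+\mathrm{Audit}_j\big(\nabla f_i(\boldsymbol x_t;\xi)-\nabla f_i(\boldsymbol x_{t-2^j};\xi)\big)$.
   - Set $\boldsymbol x_{t+1}=\boldsymbol x_t-\lambda\boldsymbol g_t/\|\boldsymbol g_t\|$, with $\boldsymbol 0/0=\boldsymbol 0$.
3. Output a uniformly random iterate among $\boldsymbol x_0,\dots,\boldsymbol x_{T-1}$.

---

The subroutine $\mathrm{Audit}_j(\phi)$ estimates the mean of $\phi(i,\xi)$ over honest clients and their samples. We drop the subscript $j$ and write $p=m/n$. Missing or malformed vectors are read as zero.

---

**Algorithm 2** $\mathrm{Audit}(\phi)$

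1. Let $Q$ list the next $q$ cohort entries. Choose a forest rooted in $Q$, as described below.
2. Create $n$ *slots* and secretly *mark* each independently with probability $p$. Fill the marked slots with cohort entries from the rounds after those of $Q$. Fill the others with fresh uniform clients.
3. Broadcast $\phi$, the forest and the client of every slot. The client of slot $i$ evaluates $\phi$ on a fresh sample, projects the result onto the ball of radius $H$, and stores it as $\boldsymbol z_i$.
4. Process the trees one at a time, each in the round of its root. Ask the root for the total of its tree. If the tree contains a marked slot, call Open on its interval of slots.
5. Set $\boldsymbol y_i=\boldsymbol 0$ for slots whose client is outside the forest.
6. Contact the client of every marked slot and ask for $\boldsymbol z_i$. Let $\tilde{\boldsymbol z}_i$ be the reply, projected onto the ball of radius $H$.
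7. Return $\frac1n\Big[\sum_{\text{trees}}\text{total}+\frac1p\sum_{i\text{ marked}}(\tilde{\boldsymbol z}_i-\boldsymbol y_i)\Big]$.

**Open**$(I)$. If $I=\{i\}$, record its sum as $\boldsymbol y_i$. Otherwise ask the root for the prefix sum at the midpoint of $I$, which fixes the sums of both halves. Then call Open on the left half if it contains a mark, and afterwards on the right half if it contains a mark.

---

**Choosing the forest.** Let $\mathcal K=\{\ell\in[0,1]^N:\sum_w\ell_w\le\delta N\}$. Given $\ell\in\mathcal K$, assign length $\ell_w+\delta$ to client $w$. Let $d_\ell(u,Q)$ be the least total length of a path from $u$ to $Q$, counting both ends. Take a shortest-path forest, rooted in $Q$, on the clients with $d_\ell(u,Q)\le1$, and *drop* the others. Its depth is at most $1/\delta$. Let $\mathrm{load}_w(\ell,Q)$ be the number of retained clients whose path to the root contains $w$.

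The server draws $i^*$ uniformly from $[N^4]$ and starts from $\ell^1=0$. For each $i<i^*$ it simulates a fresh uniform list $Q^i$ of $q$ clients and sets

$$\ell^{i+1}=\mathrm{Proj}_{\mathcal K}\big(\ell^i+N^{-3}\,\mathrm{load}(\ell^i,Q^i)\big).$$

It then uses the forest of $(\ell^{i^*},Q)$. This computation needs no communication, and it steers paths away from clients that would relay too much.

**Prefix sums by gossip.** Slots are renumbered, without reference to the marks, so that every subtree owns an interval. Trees appear in processing order and dropped slots come last. For a child that owns $\{\alpha+1,\dots,\beta\}$, its parent keeps a partial record $P$ of prefix sums, with $P(\alpha)=\boldsymbol 0$ and

$$\|P(\theta)-P(\theta')\|\le H|\theta-\theta'|\quad\text{for all recorded positions }\theta,\theta'. \tag{1}$$

The parent first records as $P(\beta)$ the child's total, projected onto the ball of radius $H(\beta-\alpha)$. When it needs a new interior position, it asks the child. If the answer would violate (1), it interpolates linearly between the two nearest recorded positions instead.

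A client computes its own total and prefix sums from its own slots and its records for its children. The server treats each root as a child.

*Remark 3.1.* A dishonest relay can make the predictions $\boldsymbol y_i$ wrong. However, it must split the sum of an interval before learning where the marks in that interval are. Lemma D.3 shows that this forces it to act as if it had fixed each prediction before seeing the corresponding mark.

## 4 Convergence Analysis

**Assumption 4.1.** For every honest $i$ and every $\xi$, the map $\nabla f_i(\cdot;\xi)$ is $L$-Lipschitz, and $\mathbb E_\xi\nabla f_i(\boldsymbol x;\xi)=\nabla f_i(\boldsymbol x)$.

For exact gradients this is the smoothness assumption of Wang & Chen (2024). For stochastic gradients it is stronger, and is the usual requirement for variance reduction.

**Assumption 4.2.** For every honest $i$ and all $\boldsymbol x,\xi$, we have $\|\nabla f_i(\boldsymbol x;\xi)-\nabla f(\boldsymbol x)\|\le G$.

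Their bounded-gradient assumption implies this one up to a factor of two. We do not need $\nabla f$ itself to be bounded.

**Definition 4.3** (Fragility). Given $X\subseteq[N]$, a *group* is a union of connected components of $\mathcal G-X$. Let $\kappa(s)$ be the largest number of disjoint groups with sizes in $[s,4s]$, over all $X$ with $|X|\le\delta N$. The *fragility* is

$$b=\max\Big(\{1\}\cup\Big\{\sqrt k:\ k\in\mathbb N,\ k\le\kappa(s)\text{ for some }s\ge\frac{\varepsilon N}{G\sqrt k}\Big\}\Big).$$

The size threshold has a simple meaning. If $k$ groups of this size have orthogonal gradient deviations of norm $G$, their joint effect on $\nabla f$ is about $\varepsilon$.

For the spectral bound, let $W$ be any doubly stochastic matrix supported on the edges of $\mathcal G$ and the diagonal. Let $\rho=\|W-\frac1N\boldsymbol 1\boldsymbol 1^\top\|_2$, and read $1/(1-\rho)$ as $\infty$ if $\rho=1$.

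**Theorem 4.4** (Convergence of Algorithm 1). *Let Assumptions 4.1 and 4.2 hold, with $300\delta G\le\varepsilon\le G$ and $L\Delta\ge\varepsilon G$. Suppose that*

$$\bar b\ge\min\Big\{Db,\ 1+\frac{\delta G}{(1-\rho)\varepsilon}\Big\}.$$

*Then, against every adversary, the output satisfies $\mathbb E\|\nabla f(\hat{\boldsymbol x})\|\le\varepsilon$. The expected number of rounds is*

$$O\Big(\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{\bar b\log^5N}{M}\Big)\Big).$$

**Corollary 4.5.** *Under the same assumptions, if $\rho<1$ then $\widetilde O\big(\frac{L\Delta}{\varepsilon^2}\big(1+\frac1{M(1-\rho)}\big)\big)$ rounds suffice, for any degree.*

Throughout, $\widetilde O$ hides powers of $\log N$.

*Remark 4.6.* The requirement $\varepsilon\gtrsim\delta G$ is necessary on every network, by the argument of Karimireddy et al. (2022). Give $\delta N$ clients the loss $\frac L2x^2+Gx$ and the others $\frac L2x^2$, and start at zero. The first set may be honest, or it may be Byzantine and follow the protocol. The two cases look identical, while their gradients differ everywhere by $\delta G$. So the expected error is at least $\delta G/2$ in one of them, provided $L\Delta\ge\delta^2G^2/2$.

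*Remark 4.7.* Suppose $\bar b\le N^2$, which Theorem 4.4 always permits. The server then receives $O(\log N)$ vectors per contact on average. Each costs $O(1/\delta)$ gossip steps, with at most one vector per edge per step. The clients evaluate $\widetilde O\big((\bar b+G/\varepsilon)L\Delta/\varepsilon^2\big)$ stochastic gradients in total. The remaining computation per iteration is polynomial in $N$ and $d$.

## 5 Communication-efficiency: Lower Bound and Network Topologies

**Lower bound.** The next result shows that the fragility is the right parameter.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal G$ be any graph, and suppose $b\ge C$, $M\le b$ and $L\Delta\ge C\varepsilon G$. Consider any randomized algorithm in the model of Section 3.1 that runs for*

$$R\le c\,\frac{b\,L\Delta}{M\varepsilon^2}$$

*rounds, with any fixed finite bound on the number of gradient evaluations per client. In every sufficiently large dimension, there is an instance satisfying Assumptions 4.1 and 4.2 on which $\|\nabla f(\hat{\boldsymbol x})\|>4\varepsilon$ with probability at least $3/4$. The instance has exact gradients, and its Byzantine clients are silent and known to the algorithm.*

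**Corollary 5.2.** *Let the degree be bounded, and let the parameters satisfy the conditions of both theorems. Then the optimal expected number of rounds needed for $\mathbb E\|\nabla f(\hat{\boldsymbol x})\|\le\varepsilon$, uniformly over the dimension, is $\widetilde\Theta\big(\frac{bL\Delta}{M\varepsilon^2}\big)$.*

In this regime, arbitrary undetected tampering costs only logarithmic factors more than the worst set of known crashes. For $M>b$ and bounded degree, AuGA uses $\widetilde O(L\Delta/\varepsilon^2)$ rounds, the count of gradient descent. We claim no lower bound there, since many local steps per round may then help.

**Topologies.** The fragility is easy to evaluate for common networks. Below, expanders have bounded degree and edge expansion bounded below by a constant.

**Proposition 5.3.** *For $\delta G\le\varepsilon\le G$, the fragility has the following orders. Constants may depend on the torus dimension $\nu$ and on the expander parameters.*

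| Network | Order of $b$ |
|---|---|
| No edges | $\min\{G/\varepsilon,\ \sqrt N\}$ |
| Ring | $\min\{G/\varepsilon,\ \sqrt{\delta N}\}$ |
| $\nu$-dimensional torus | $\max\big\{1,\ \min\{G/\varepsilon,\ (\delta^\nu N(G/\varepsilon)^{\nu-1})^{1/(\nu+1)}\}\big\}$ |
| $K$ disjoint expanders of equal size | $\min\{G/\varepsilon,\ \sqrt K\}$ |
| One expander | $1$ |

The ring is the default topology in the experiments of Wang & Chen (2024). In the regime of Corollary 5.2, once $\delta N\ge(G/\varepsilon)^2$, it needs $\widetilde\Theta(L\Delta G/(M\varepsilon^3))$ rounds. The same number suffices with no gossip. The fourth row describes their clustered architecture when each cluster is an expander.

## 6 Conclusions and Future Works

A sampled server can use an untrusted gossip network without giving up the optimal error floor. On bounded-degree networks with small cohorts, the fragility determines the number of rounds up to logarithms.

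Several limitations remain. The method needs a reliable broadcast from the server, a known graph and an upper bound $\bar b$. It uses normalized steps in place of AMSGrad. The logarithmic factors are not optimized, so the bounds separate topologies only when $G/\varepsilon$ exceeds a power of $\log N$. The factor $D$ leaves a gap on dense graphs. Audits reveal individual gradients, so compatibility with secure aggregation is still open. We report no experiments.

## A Preliminaries

Write $\tau=\delta N$. The symbol $C$ denotes absolute constants that may change from line to line. A client is *clean* if it is retained in the forest and its path to the root, including both ends, is honest. Let $U$ be the expected fraction of clients that are not clean. We use three standard facts.

**Fact A.1** (Bartal, 1996). Given an $N$-vertex graph with nonnegative edge lengths and $r>0$, there is a random partition of the vertices with two properties. Any two vertices in one part are at distance at most $r$. Each edge $e$ is cut with probability at most $C\,\mathrm{len}(e)\ln N/r$.

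**Fact A.2** (Zinkevich, 2003). Let $\mathcal K$ be closed and convex with $0\in\mathcal K$. If $\ell^1=0$ and $\ell^{i+1}=\mathrm{Proj}_{\mathcal K}(\ell^i+\eta a^i)$, then every $z\in\mathcal K$ satisfies
$$\sum_i\langle a^i,z-\ell^i\rangle\le\frac{\|z\|^2}{2\eta}+\frac\eta2\sum_i\|a^i\|^2 .$$

**Fact A.3.** If $\boldsymbol u$ is Gaussian in $\mathbb R^{d_0}$ with covariance $\sigma^2\mathbf I/d_0$ and $\sigma^2\ge1/2$, then $\Pr(\|\boldsymbol u-\boldsymbol x\|\le1/2)\le e^{-d_0/16}$ for every $\boldsymbol x$. If $\boldsymbol u\sim\mathcal N(0,\mathbf I/d_0)$, then $\Pr(\|\boldsymbol u\|>2)\le e^{-d_0/16}$. These follow from Anderson's inequality and the chi-square tail bounds.

## B Proof of Theorem 4.4

**Quality of the forests.** Fix $j\le J$, so that $\delta\le\varepsilon/G\le2^{-j}$. We claim that the level-$j$ forest satisfies

$$U_j\le C_0\,\bar b\,2^{-j}\ln^2N \tag{2}$$

for an absolute constant $C_0\ge1$.

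Suppose $\bar b\ge Db$, and take $s=N/(b2^j)$. Since $s\ge\varepsilon N/(Gb)$, the maximality of $b$ gives $\kappa(s)\le b^2$. Also $q_j\ge(N/s)\ln N$. Lemma D.1(a) therefore yields $U_j\le CD\ln^2N\,(\delta+2b2^{-j})$, which proves (2).

Otherwise $\bar b\ge\delta G/((1-\rho)\varepsilon)\ge\delta2^j/(1-\rho)$, and Lemma D.1(b) proves (2).

**Gradient error.** Take $C_1=320^2C_0$. Then both $n_j^{-1/2}$ and $\sqrt{U_j/m_j}$ are at most $1/(320(J+1)2^j)$.

At level $j<J$, honest inputs have norm at most $L\lambda2^j\le H_j$. At level $J$, they have norm at most $2G\le H_J$ if the client that supplied $\boldsymbol c$ is honest. In either case, Lemma D.4 bounds the conditional expected error of the call by

$$\frac{\varepsilon}{16(J+1)}+8\delta2^j\varepsilon .$$

Fix $t$ and let $t_0$ be the largest multiple of $2^J$ not exceeding $t$. Let $\mathcal E_t$ be the event that the client supplying $\boldsymbol c$ at time $t_0$ is honest. Each recursion step for $\boldsymbol g_t$ clears one binary digit of $t$, so $\boldsymbol g_t$ uses at most one call per level. With $\boldsymbol e_t=\boldsymbol g_t-\nabla f(\boldsymbol x_t)$, we obtain

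$$\mathbb E\big[\|\boldsymbol e_t\|\mathbb 1_{\mathcal E_t}\big]\le\varepsilon/16+16\delta G .$$

Given $\boldsymbol x_{t_0}$, the event $\mathcal E_t$ fails with probability at most $\delta$. Moreover $\|\nabla f(\boldsymbol x_t)-\nabla f(\boldsymbol x_{t_0})\|\le L\lambda2^J\le G$. Using this twice gives

$$\mathbb E\big[\|\nabla f(\boldsymbol x_t)\|\mathbb 1_{\mathcal E_t^c}\big]\le\delta\big(\mathbb E\|\nabla f(\boldsymbol x_t)\|+2G\big).$$

**Descent.** For any vectors, $\langle\boldsymbol a,\boldsymbol g/\|\boldsymbol g\|\rangle\ge\|\boldsymbol a\|-2\min\{\|\boldsymbol g-\boldsymbol a\|,\|\boldsymbol a\|\}$. Smoothness and $L\lambda/2=\varepsilon/8$ give

$$\mathbb Ef(\boldsymbol x_{t+1})\le\mathbb Ef(\boldsymbol x_t)-\lambda\Big[(1-2\delta)\,\mathbb E\|\nabla f(\boldsymbol x_t)\|-\frac\varepsilon8-36\delta G-\frac\varepsilon8\Big].$$

Sum over $t$ and use $\Delta/(\lambda T)\le\varepsilon/8$, $36\delta G\le\varepsilon/8$ and $1-2\delta\ge1/2$. The result is $\frac1T\sum_t\mathbb E\|\nabla f(\boldsymbol x_t)\|\le\varepsilon$.

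**Cost.** A level-$j$ call takes at most $3+(q_j+m_j)/M$ rounds in expectation. Since $2^J\le G/\varepsilon\le T$, there are at most $2T/2^j$ such calls, and there are $T$ calls in all. Since $G/\varepsilon\le1/\delta\le N$, we have $J=O(\log N)$. Summing over levels gives $O(T+T\bar b\log^5N/M)$ rounds. ∎

Corollary 4.5 follows from $\delta G\le\varepsilon$. For Remark 4.7, each mark triggers at most $\lceil\log_2n_j\rceil$ prefix queries. Each query travels down and up a tree of depth at most $1/\delta$, and each call evaluates at most $2n_j+1$ gradients.

## C Proof of Theorem 5.1 and Proposition 5.3

### C.1 The hard instance

Let $C_*\ge1$ be the constant of Lemma D.5 and let $h=\lceil512C_*^2\rceil$. Take a set $X$ and $b^2$ groups that attain the fragility. Merge them $h$ at a time into $k=\lfloor b^2/h\rfloor$ groups $V_1,\dots,V_k$. Their sizes lie in $[s,4s]$ for some $s\ge h\varepsilon N/(Gb)$.

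For $b\ge16h$ we have $k\ge b^2/(2h)\ge8M$. Put $A=N/(s\sqrt k)$. Since $ks\le N$,

$$1\le A\le\sqrt{2/h}\;G/\varepsilon\le G/(16C_*\varepsilon). \tag{3}$$

The clients in $X$ are Byzantine and send nothing. In this section $T$ denotes the chain length

$$T=\lfloor L\Delta/(4096\,C_*A\varepsilon^2)\rfloor .$$

By (3), $T\ge2$ when $L\Delta\ge512\,\varepsilon G$.

Write $\boldsymbol x=(\boldsymbol x_1,\dots,\boldsymbol x_T)$ with blocks in $\mathbb R^{d_0}$, and start at the origin. Any leftover coordinates are ignored. Draw independent *shares* $\boldsymbol w_{ij}\sim\mathcal N(0,\mathbf I/d_0)$ for $i\in[T]$ and $j\in[k]$. For an honest client $a$, set

$$\boldsymbol u_i=\frac1{\sqrt k}\sum_{j=1}^k\boldsymbol w_{ij},\qquad \boldsymbol v_{ia}=\begin{cases}\dfrac{N-|X|}{|V_j|\sqrt k}\,\boldsymbol w_{ij}&a\in V_j,\\[4pt]\boldsymbol 0&a\text{ in no group.}\end{cases}$$

The mean of $\boldsymbol v_{ia}$ over honest clients is $\boldsymbol u_i$. Let $\mathcal E$ be the event that all $\boldsymbol w_{ij}$ and $\boldsymbol u_i$ have norm at most 2.

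Fix three smooth functions:

- a nonincreasing $\Gamma:\mathbb R\to[0,1]$, equal to 1 on $(-\infty,1/16]$ and to 0 on $[1/4,\infty)$;
- a function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$;
- a nondecreasing concave $\vartheta$ on $[0,\infty)$, with $\vartheta(r)=r$ on $[0,3]$ and $\vartheta=4$ on $[6,\infty)$.

The map $S(\boldsymbol y)=\vartheta(\|\boldsymbol y\|)\boldsymbol y/\|\boldsymbol y\|$ is the identity on the ball of radius 3. It has norm at most 4 and is 1-Lipschitz. Its second derivative is bounded independently of $d_0$.

Let $\gamma_0=1$, $\gamma_i=\Gamma(\|\boldsymbol x_i-\boldsymbol u_i\|^2)$ and $\chi_i=\chi(\sum_{l\ge i}\gamma_l)$. Define

$$F(\boldsymbol x)=\sum_{i=1}^T\Big[\tfrac12\|\boldsymbol x_i\|^2-\gamma_{i-1}\big(8+\langle S(\boldsymbol x_i),\boldsymbol u_i\rangle\big)\Big],$$

$$F_a(\boldsymbol x)=F(\boldsymbol x)+\sum_{i=1}^T\gamma_{i-1}\chi_i\,\langle S(\boldsymbol x_i),\boldsymbol u_i-\boldsymbol v_{ia}\rangle .$$

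The honest mean of the $F_a$ is $F$. Client $a$ holds

$$f_a(\boldsymbol x)=16\varepsilon\Lambda\,F_a(\boldsymbol x/\Lambda),\qquad\Lambda=16C_*A\varepsilon/L .$$

On $\mathcal E$, Lemma D.5 and (3) show that Assumptions 4.1 and 4.2 hold and that the initial gap is at most $256\,\varepsilon\Lambda T\le\Delta$. From now on we work in the coordinates $\boldsymbol x/\Lambda$. The same lemma shows that $\|\nabla f\|>4\varepsilon$ whenever $\|\boldsymbol x_T-\boldsymbol u_T\|>1/4$.

### C.2 Each block needs many contacts

**Phases.** Split the rounds greedily into maximal consecutive *phases*, each containing at most $k/4$ cohort entries from $V_1\cup\dots\cup V_k$. A round contains at most $M\le k/8$ such entries, so every phase but the last contains more than $k/8$.

If $Z$ is the total number of such entries, there are at most $1+8Z/k$ phases, and $\mathbb EZ\le4ksRM/N$. Suppose

$$R\le\frac{TN}{512Ms}. \tag{4}$$

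Then $\mathbb E[8Z/k]\le T/16$. By Markov's inequality, there are at most $T$ phases with probability at least $7/8$. Since $TN/s=TA\sqrt k=\Omega(bL\Delta/\varepsilon^2)$, condition (4) holds when $c$ is small enough. Fix a cohort sequence with at most $T$ phases, and fix the algorithm's random choices.

**Truncation.** Call $\boldsymbol x$ *$i$-safe* if $\|\boldsymbol x_l-\boldsymbol u_l\|>1/2$ for all $l\ge i$. Let $F_a^{(i)}$ be obtained from $F_a$ by replacing $\gamma_l$ with zero for all $l\ge i$, including inside each $\chi_{l'}$. The two functions agree near every $i$-safe point.

In $F_a^{(i)}$ we have $\chi_i=1$, so $\boldsymbol u_i$ cancels. The terms of index $i$ become

$$\tfrac12\|\boldsymbol x_i\|^2-\gamma_{i-1}\big(8+\langle S(\boldsymbol x_i),\boldsymbol v_{ia}\rangle\big),$$

and later terms are just $\frac12\|\boldsymbol x_l\|^2$. Thus $F^{(i)}_a$ depends only on the shares of earlier blocks and on the block-$i$ share of $a$'s own group.

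**The truncated run.** Consider the run in which queries of phase $i$ are answered using $F_a^{(i)}$. At the start of phase $i$, every state depends only on the shares of blocks before $i$.

A group that is not contacted during the phase sends nothing to the server or to other honest clients. It receives only broadcasts. Hence any query made in phase $i$ depends on the earlier blocks and on at most $k/4+1\le k/2$ shares of block $i$. The same holds for the output if it is produced in that phase.

Given those shares, each $\boldsymbol u_l$ with $l\ge i$ is Gaussian with covariance $\sigma^2\mathbf I/d_0$ for some $\sigma^2\ge1/2$. By Fact A.3, the query fails to be $i$-safe with probability at most $Te^{-d_0/16}$.

The number of queries is bounded independently of $d_0$. So, for large $d_0$, the following holds with probability at least $7/8$: the event $\mathcal E$ occurs, and every query and the output are safe for their phase. By induction over time, the true run then equals the truncated run. Its output is $T$-safe, so $\|\nabla f(\hat{\boldsymbol x})\|>4\varepsilon$.

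Altogether, with probability at least $3/4$, the event $\mathcal E$ occurs and the algorithm fails. Averaging gives a fixed choice of shares in $\mathcal E$ with failure probability at least $3/4$. ∎

For Corollary 5.2, let $R$ be the bound in Theorem 5.1. Stop an algorithm with at most $R/4$ expected rounds after $R$ rounds. This changes its output with probability at most $1/4$. The original algorithm therefore has $\|\nabla f(\hat{\boldsymbol x})\|>4\varepsilon$ with probability at least $1/2$ on some instance.

### C.3 Proof of Proposition 5.3

The conditions $ks\le N$ and $s\ge\varepsilon N/(G\sqrt k)$ always imply $b\le\min\{G/\varepsilon,\sqrt N\}$.

**Disjoint expanders and no edges.** Take $X=\emptyset$ and $k=\lfloor\min\{K,G^2/(4\varepsilon^2)\}\rfloor$. If $k\ge1$, form $k$ groups of $\lfloor K/k\rfloor$ clusters each. This gives the lower bound, including for the edgeless graph, where $K=N$.

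For the upper bound, at most $K$ groups contain a component larger than half a cluster. All other components expand into $X$, so their total size is $O(\delta N)$. If $k\ge2K$, it follows that $ks=O(\delta N)$ and hence $\sqrt k=O(\delta G/\varepsilon)=O(1)$.

**Tori.** A set of size $z\le N/2$ has $\Omega(z^{1-1/\nu})$ boundary edges (Bollobás & Leader, 1991). For a group, all these edges end in $X$. At most one group is larger than $N/2$, so $k\ge2$ implies $ks^{1-1/\nu}=O(\delta N)$. Substituting the lower bound on $s$ gives the upper bound on $b$.

Conversely, let $\sqrt k$ be a small constant times the stated minimum, and suppose $k\ge1$. Then $s=\varepsilon N/(G\sqrt k)\ge1$, because $\sqrt k\le(\delta N)^{1/(\nu+1)}$ and $\varepsilon\ge\delta G$. The torus holds $k$ mutually nonadjacent cubes of side $\lceil s^{1/\nu}\rceil$. They have at most $\delta N$ outside neighbors in total, which we take as $X$. The ring is the case $\nu=1$. ∎

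## D Supporting Lemmas

### D.1 Lemma for the random forest

**Lemma D.1.** *For every fixed $\mathcal B$ with $|\mathcal B|\le\delta N$, the forest of Section 3.2 satisfies the following.*

*(a) If $s>0$ and $q\ge(N/s)\ln N$, then $U\le CD\ln^2N\,\big(\delta+(\kappa(s)+1)s/N\big)$.*

*(b) If $q\ge4\ln N$, then $U\le C\delta\ln^2N/(1-\rho)$.*

*Proof.* The number of clients that are not clean is at most $\#\text{dropped}+\langle\mathrm{load},\boldsymbol 1_{\mathcal B}\rangle$. For analysis, continue the simulation for all $N^4$ steps. The actual pair $(\ell^{i^*},Q)$ has the same law as $(\ell^{i^*},Q^{i^*})$.

Apply Fact A.2 with $z=\boldsymbol 1_{\mathcal B}$, $\eta=N^{-3}$ and $\|\mathrm{load}\|^2\le N^3$. The average regret is at most 1. Also,

$$\#\text{dropped}+\langle\mathrm{load}(\ell,Q),\ell\rangle\le\sum_u\min\{1,d_\ell(u,Q)\}.$$

Since $Q^i$ is independent of $\ell^i$,

$$NU\le1+\sup_{\ell\in\mathcal K}\mathbb E_Q\sum_u\min\{1,d_\ell(u,Q)\}.$$

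Fix $\ell$ and put $\ell'_w=\ell_w+\delta$, so that $\sum_w\ell'_w\le2\tau$. Give each edge $vw$ the length $\ell'_v+\ell'_w$, and let $\mathrm{dist}$ be the resulting distance. Then $d_\ell(u,Q)\le\ell'_u+\mathrm{dist}(u,Q)$.

Let $A_r$ be the set of clients whose closed ball of radius $r$ has at most $2s$ vertices. In case (b), take $s=N/4$. For $u\notin A_r$ we have $\Pr(\mathrm{dist}(u,Q)>r)\le e^{-2sq/N}\le1/N$. Integrating over $r\in[0,1]$, and bounding the range $r<1/N$ trivially, gives

$$\mathbb E_Q\sum_u\min\{1,d_\ell(u,Q)\}\le2\tau+2+\int_{1/N}^1|A_r|\,dr. \tag{5}$$

In any partition supplied by Fact A.1, a part that meets $A_r$ has at most $2s$ vertices.

*Case (a).* The total edge length is at most $2D\tau$. Hence some such partition cuts at most $Z=CD\tau\ln N/r$ edges. Greedily merge the parts that meet $A_r$ into $n'$ disjoint sets with sizes in $[2s,4s)$, leaving fewer than $2s$ vertices over. Then $|A_r|\le4sn'+2s$. At least half of these sets have at most $4Z/n'$ boundary edges.

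Write $\kappa=\kappa(s)$, and suppose that

$$n'>\max\{4Z/s,\ 2(\kappa+1),\ 4Z(\kappa+1)/\tau\}.$$

Choose $\kappa+1$ of the sets with few boundary edges. Let $X$ consist of their vertices that touch a boundary edge of their own set. Then $|X|\le\tau$, and each chosen set loses at most $s$ vertices. What remains is $\kappa+1$ disjoint groups with sizes in $[s,4s]$, a contradiction.

So $n'$ is at most the displayed maximum, and

$$|A_r|\le\frac{CD\ln N}{r}\big(\tau+(\kappa+1)s\big).$$

Inserting this into (5) and using $\tau\ge1$ proves (a).

*Case (b).* Give edge $vw$ the capacity $W_{vw}+W_{wv}$. The sum of capacity times length is at most $4\tau$. Hence some partition from Fact A.1 cuts capacity at most $C\tau\ln N/r$. Any set $Y$ with $|Y|\le N/2$ satisfies

$$\boldsymbol 1_Y^\top W\boldsymbol 1_{Y^c}\ge(1-\rho)|Y|\,(1-|Y|/N)\ge(1-\rho)|Y|/2 .$$

Summing over the parts that meet $A_r$ gives $|A_r|\le C\tau\ln N/(r(1-\rho))$. Now use (5). ∎

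### D.2 Lemmas for the audit

**Lemma D.2** (Clean slots are predicted exactly). *In every run, each marked slot $i$ has $\|\boldsymbol y_i\|\le H$. If its client is clean, then $\boldsymbol y_i=\boldsymbol z_i$.*

*Proof.* Interpolation between neighboring recorded positions preserves (1). The server's record therefore gives the norm bound.

An honest client's prefix sums concatenate its own vectors, each of norm at most $H$, with records that satisfy (1). Its answers are thus consistent and satisfy (1), and its parent never changes them.

Let the client of slot $i$ be clean. For every client on its root path, the positions $i-1$ and $i$ lie in the closed range $[\alpha,\beta]$ of that client's subtree. The increment between these positions passes up the path unchanged. It equals $\boldsymbol z_i$ at the client of slot $i$. ∎

Let $\omega_i\in\{0,1\}$ indicate that slot $i$ is marked. The slot clients are independent and uniform whatever the marks are. So the $\omega_i$ remain independent Bernoulli($p$) variables given the past, the forest, the slot clients, their samples and the adversary's randomness. Condition on all of these. Step 4 of Algorithm 2 is then a deterministic function of $\omega$.

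**Lemma D.3** (Implicit commitment). *There are vectors $\hat{\boldsymbol y}_1,\dots,\hat{\boldsymbol y}_n$ with the following properties.*

1. *Each $\hat{\boldsymbol y}_i$ depends only on $\omega_1,\dots,\omega_{i-1}$.*
2. *$\sum_i\hat{\boldsymbol y}_i$ is the sum of the totals recorded by the server.*
3. *If $\omega_i=1$, then $\boldsymbol y_i=\hat{\boldsymbol y}_i$.*
4. *$\|\hat{\boldsymbol y}_i\|\le H$, and $\hat{\boldsymbol y}_i=\boldsymbol z_i$ if the client of slot $i$ is clean.*

*Proof.* Put $\hat{\boldsymbol y}_i=\boldsymbol 0$ for dropped slots. Let $I$ be an interval in the binary recursion of a tree.

Before Open$(I)$ is called, the server has tested for marks only in intervals entirely to the left of $I$, in $I$ itself, and in ancestors of $I$. If the call occurs, the tests on $I$ and its ancestors were all positive. Hence, in every run that makes the call, the transcript up to and including its midpoint answer is the same function of the marks to the left of $I$. Likewise, the total of a tree is a function of the marks to the left of that tree.

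Define $Y_I$ recursively. For the interval of a whole tree, it is the recorded total. If $I$ has halves $I'$ and $I''$, let $Y_{I'}$ and $Y_{I''}$ be the sums produced by Open$(I)$ in the run with the given marks to the left of $I$ and a mark on the first slot of $I$.

By induction on depth, $Y_I$ depends only on marks to the left of $I$. It also equals the recorded sum of $I$ in every run that has those marks and a mark in $I$. In particular $Y_{I'}+Y_{I''}=Y_I$.

Set $\hat{\boldsymbol y}_i=Y_{\{i\}}$. Properties 1–3 follow. For property 4, apply Lemma D.2 to the run with marks $\omega_1,\dots,\omega_{i-1}$ and a mark on $i$. ∎

**Lemma D.4** (Error of one call). *Suppose $\|\phi(i,\xi)\|\le H$ for all honest $i$ and all $\xi$, and let $\boldsymbol\mu$ be the honest mean of $\phi$. Conditionally on the past, the output $\hat{\boldsymbol\mu}$ satisfies*

$$\big(\mathbb E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2\big)^{1/2}\le H\Big(\frac1{\sqrt n}+2\delta+4\sqrt{\frac Um}\Big).$$

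*Proof.* For analysis, set $\boldsymbol z_i=\boldsymbol\mu$ in slots held by Byzantine clients. Before renumbering, the $\boldsymbol z_i$ are then independent, with mean $\boldsymbol\mu$ and norm at most $H$. By Lemma D.3,

$$\hat{\boldsymbol\mu}-\boldsymbol\mu=\frac1n\sum_i(\boldsymbol z_i-\boldsymbol\mu)+\frac1n\sum_i\Big(\frac{\omega_i}p-1\Big)(\boldsymbol z_i-\hat{\boldsymbol y}_i)+\frac1m\sum_{i:\,\omega_i=1}(\tilde{\boldsymbol z}_i-\boldsymbol z_i).$$

The first term has root mean square at most $H/\sqrt n$.

Under the conditioning of Lemma D.3, the second term is a sum of martingale differences. The factor $\boldsymbol z_i-\hat{\boldsymbol y}_i$ has norm at most $2H$ and vanishes for clean clients. Slot clients are independent of the forest, so $nU$ slots are not clean in expectation. The mean square is therefore at most $4H^2nU/(n^2p)=4H^2U/m$.

The third term has norm at most $2HY/m$, where $Y\sim\mathrm{Bin}(n,p|\mathcal B|/N)$ counts the marked Byzantine slots. Since $|\mathcal B|/N\le\min\{\delta,U\}$, its root mean square is at most $2H(\delta+\sqrt{U/m})$. Adding the three bounds proves the lemma. ∎

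### D.3 Lemma for the hard instance

**Lemma D.5.** *On the event $\mathcal E$ of Appendix C.1, the following hold for an absolute constant $C_*\ge1$.*

1. *$F(\boldsymbol 0)-\inf F\le16T$.*
2. *If $\|\boldsymbol x_T-\boldsymbol u_T\|>1/4$, then $\|\nabla F(\boldsymbol x)\|>1/4$.*
3. *For every honest $a$, $\|\nabla F_a-\nabla F\|\le C_*A$ and $\|\nabla^2F_a\|_2\le C_*A$.*

*Proof.* Each factor $8+\langle S(\boldsymbol x_i),\boldsymbol u_i\rangle$ lies in $[0,16]$. So $F(\boldsymbol 0)\le0$ and $F\ge-16T$, which proves item 1.

For item 2, let $i$ be the first index with $\|\boldsymbol x_i-\boldsymbol u_i\|>1/4$. Then $\gamma_{i-1}=1$, and the gradient in block $i$ is

$$\boldsymbol x_i-DS(\boldsymbol x_i)^\top\boldsymbol u_i-2\Gamma'(\|\boldsymbol x_i-\boldsymbol u_i\|^2)\big(8+\langle S(\boldsymbol x_{i+1}),\boldsymbol u_{i+1}\rangle\big)(\boldsymbol x_i-\boldsymbol u_i),$$

where $DS$ is the Jacobian of $S$ and the last term is absent for $i=T$. If $\|\boldsymbol x_i\|\le3$, this is $\boldsymbol x_i-\boldsymbol u_i$ multiplied by a number at least 1. If $\|\boldsymbol x_i\|>3$, the last term vanishes and the norm is at least $3-2=1$.

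For item 3, the Hessian of $F$ is block tridiagonal with bounded blocks, so its norm is at most $C$. It remains to treat

$$F_a-F=\sum_i\gamma_{i-1}\varphi_i,\qquad\varphi_i=\chi_i\,\langle S(\boldsymbol x_i),\boldsymbol u_i-\boldsymbol v_{ia}\rangle ,$$

where $\|\boldsymbol u_i-\boldsymbol v_{ia}\|\le4A$.

Fix $\boldsymbol x$. Let $t_i=\sum_{l\ge i}\gamma_l$ and $\mathcal A=\{i:t_i<1\}$. For $i\notin\mathcal A$, the function $\varphi_i$ and its derivatives vanish at $\boldsymbol x$. Since $\mathcal A$ is a final segment of $[T]$, we have $\sum_{i\in\mathcal A}\gamma_{i-1}\le2$.

Each $\gamma_l$ is nonnegative with bounded Hessian, so $\|\nabla\gamma_l\|^2\le C\gamma_l$. Different $\gamma_l$ depend on different blocks. Consequently,

$$\sum_{i\in\mathcal A}\|\nabla\gamma_{i-1}\|^2\le C,\qquad\|\nabla t_i\|+\|\nabla^2t_i\|_2\le C\quad(i\in\mathcal A).$$

It follows that $|\varphi_i|$, $\|\nabla\varphi_i\|$ and $\|\nabla^2\varphi_i\|_2$ are at most $CA$ for $i\in\mathcal A$.

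The gradient of $F_a-F$ is $\sum_{\mathcal A}\gamma_{i-1}\nabla\varphi_i+\sum_{\mathcal A}\varphi_i\nabla\gamma_{i-1}$. The first sum has total weight at most 2, and the terms of the second are orthogonal. Both have norm at most $CA$.

The Hessian of $F_a-F$ is

$$\sum_{\mathcal A}\gamma_{i-1}\nabla^2\varphi_i+\sum_{\mathcal A}\varphi_i\nabla^2\gamma_{i-1}+E+E^\top,\qquad E=\sum_{\mathcal A}\nabla\gamma_{i-1}\nabla\varphi_i^\top .$$

The first sum again has total weight at most 2, and the second is block diagonal. The terms of $E$ occupy disjoint rows, so $\|E\|_F^2=\sum_{\mathcal A}\|\nabla\gamma_{i-1}\|^2\|\nabla\varphi_i\|^2\le CA^2$. Every piece has norm at most $CA$, and $A\ge1$. ∎
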